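\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\lW}{\underline{W}}
\newcommand{\lQ}{\underline{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Minimax Regret of Risk-sensitive Reinforcement Learning under Power and Other Unbounded Utility Functions}
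\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In risk-sensitive reinforcement learning (RL), an agent maximizes the expected utility of her cumulative reward. For Lipschitz utilities and regular reward densities, Wu and Xu showed that an optimistic algorithm has regret $\tilde O(\sqrt K)$ over $K$ episodes. The Lipschitz condition excludes the standard model of risk aversion in economics, constant relative risk aversion (CRRA).

We determine how far the guarantee extends. For a fixed horizon $H$ and every continuous, strictly increasing utility whose values are finite on their model class, we find the minimax regret up to logarithmic factors. Under CRRA with coefficient $\gamma$ and $H\ge4$, the exponent of $K$ is $1/2$ up to $\gamma=H/2+1$. It then rises to $2/3$ at $\gamma=H+1/2$, and tends to $3/4$ as $\gamma$ approaches $H+1$, where values become infinite. With a simulator, $\tilde O(\epsilon^{-2})$ samples still suffice up to $\gamma=H+1/2$. We also show that, beyond the first threshold, optimistic algorithms with confidence intervals of the usual width have a strictly worse exponent, which approaches $(H+1)/(H+2)$.
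\end{abstract}

\section{Introduction}

Expected utility is the classical way to describe a decision-maker who cares about risk. In portfolio choice and insurance, the most common specification is the CRRA family, whose marginal utility at wealth $y$ is proportional to $y^{-\gamma}$. It contains the square root ($\gamma=1/2$) and the logarithm ($\gamma=1$), and values of $\gamma$ up to about ten are used in applications. Such an agent attaches great weight to outcomes close to ruin, which are also the outcomes she sees least often while learning.

Wu and Xu \cite{wuxu} developed a learning theory for general utilities of the cumulative reward in Markov decision processes (MDPs) with $S$ states, $A$ actions and horizon $H$. They adjoin the cumulative reward to the state and run value iteration on the enlarged space. For a $\kappa$-Lipschitz utility they obtain sample complexity $\tilde O(\epsilon^{-2})$ with a simulator. If the reward densities are also bounded and Lipschitz, their upper-confidence-bound algorithm has regret $\tilde O(\sqrt K)$. CRRA is one of their motivating examples, but it is not Lipschitz for any $\gamma>0$, so neither result applies to it. We ask whether this restriction comes from the analysis or from the problem.

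\paragraph{Our Results and Contributions.}
We keep the model and the reward assumption of \cite{wuxu}, and allow any continuous, strictly increasing utility, possibly unbounded at zero, for which values are finite. Our main result is a lower bound (Theorem \ref{thm:lower}), together with an algorithm that attains it (Theorem \ref{thm:upper}). For fixed $H\ge2$ and $K\ge S^7A$, the minimax regret is $\tilde\Theta\big(SA\,\calR(K/SA)\big)$, where $\calR$ is the explicit functional of the utility in \eqref{eq:rates}. For CRRA and $H\ge4$, this equals $\tilde\Theta\big((SA)^{1-\rho}K^\rho\big)$ with
\begin{equation}\label{eq:rho}
\rho=\begin{cases}
\dfrac12, & 0\le\gamma\le \dfrac H2+1,\\[2mm]
\dfrac{2\gamma-3}{2\gamma+H-4}, & \dfrac H2+1\le\gamma\le H+\dfrac12,\\[3mm]
\dfrac{3}{H+5-\gamma}, & H+\dfrac12\le\gamma<H+1.
\end{cases}
\end{equation}
Thus every exponent in $[1/2,3/4)$ occurs, already with one state, two actions and rewards in $[0,1]$. No utility has an exponent above $3/4$.

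We also determine the optimal rate with a simulator. It remains $\tilde\Theta(SA/\epsilon^2)$ throughout the middle range of \eqref{eq:rho}, so the extra regret there is a cost of exploration. An action may be somewhat worse at ordinary wealth and yet be better after a run of very small rewards. Whether it is depends on its reward distribution near zero. Bad runs are rare, so the agent must either wait for them or sample the action at ordinary wealth, where she knows it to be inferior.

An optimistic agent does not take the second option. We prove that optimism with confidence intervals of Bernstein width has regret $\tilde\Omega(K^{\gamma/(H+2)})$ for $\gamma>3$ (Theorem \ref{thm:optimism}). This is polynomially suboptimal whenever $\rho>1/2$ in \eqref{eq:rho}. For $H=\gamma=10$, the optimal exponent is $17/26$, and that of optimism is at least $5/6$.

The horizon is a constant throughout. Our constants are exponential in $H$ or worse, and we do not study running time.

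\paragraph{Related Work.}
The enlarged state space is due to Kreps \cite{kreps} and B\"auerle and Rieder \cite{br}. Regret of order $\sqrt K$ is known for exponential utility \cite{fei}, conditional value at risk \cite{wks,chen} and optimized certainty equivalents \cite{wlks}. With a simulator, Ch\'avez and Li \cite{cl} improved the dependence on the horizon in \cite{wuxu} from $H^7$ to the optimal $H^4$. They also treat some non-Lipschitz functionals arising from $\phi$-divergences. Mortensen and Talebi \cite{mt} give simulator bounds for recursive certainty equivalents. We know of no earlier regret characterization for utilities of the cumulative reward that are unbounded at zero. The fragility of CRRA expected utility under changes in the tails was pointed out by Geweke \cite{geweke}.

Bandits whose rewards have only $p\le2$ moments have regret of order $K^{1/p}$ \cite{bcl}. Here, for $\gamma>1$, the utility of the return has moments of every order $p<H/(\gamma-1)$. This suggests the correct first threshold, but the exponent $(\gamma-1)/H$ that it suggests is too large, because our agent observes the individual rewards.

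The last step of our hard instances is a contextual bandit with cross-learning \cite{cross}, with wealth as the context. Paying for information is the source of the $K^{2/3}$ rate in partial monitoring \cite{bartok}, where games with infinitely many outcomes have a continuum of exponents \cite{lattimore}. That optimism can fail by ignoring informative inferior actions was shown for linear bandits, in the instance-dependent sense, by Lattimore and Szepesv\'ari \cite{ls}. Our proofs use local perturbations from nonparametric estimation \cite{dl}, the change of measure in \cite{auer}, the error recursion of \cite{azar}, and count-based reward-free exploration \cite{jin,menard}.

\medskip
Section \ref{sec:setup} introduces the model and the rate functions. Sections \ref{sec:sim} and \ref{sec:online} prove the upper bounds with and without a simulator. Section \ref{sec:lower} proves the lower bounds.

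\section{Problem Set-up and Preliminary Bounds}\label{sec:setup}

\subsection{Episodic Model and Performance Criteria}

The state space $\calS$ has $S\ge1$ elements, the action space $\calA$ has $A\ge2$ elements, and $H\ge2$. Each episode starts at a state drawn independently from a fixed distribution. Taking action $a$ in state $s$ at step $h$ produces a next state with law $P_h(\cdot|s,a)$ and, independently, a reward with distribution function $F_h(\cdot|s,a)$. The \emph{wealth} before step $h$ is $y_h=r_1+\dots+r_{h-1}$. We impose Assumption 1 of \cite{wuxu}, with known $\lambda>0$ and $\eta>1$.

\begin{assumption}[Regular Rewards]\label{ass}
Every reward distribution is \emph{admissible}: it has a density on $[0,1]$ that is $\lambda$-Lipschitz and at most $\eta$.
\end{assumption}

Policies may be randomized and history-dependent. We write $\Pi_0$ for the deterministic policies that depend only on the step and the current state. For a utility $U$, let $V^\pi(s)=\E^\pi[U(y_{H+1})\mid s_1=s]$ and $V^*=\sup_\pi V^\pi$. The agent knows $U$, and chooses the policy $\pi^k$ of episode $k$ from her earlier observations. The minimax regret is
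\[
\Reg^*(K)=\inf_{\text{algorithms}}\ \sup_{\text{MDPs}}\ \E\sum_{k=1}^K\big(V^*(s_1^k)-V^{\pi^k}(s_1^k)\big),
\]
where the supremum is over MDPs satisfying Assumption \ref{ass}. A simulator returns a fresh reward and next state for any requested triple $(h,s,a)$. We write $\Err^*(n)$ for the minimax value of $\E\max_s(V^*(s)-V^{\hat\pi}(s))$ over algorithms that output $\hat\pi$ after at most $nHSA$ adaptive calls.

\subsection{Unbounded Utility Functions}

Let $U:(0,H]\to\mathbb R$ be continuous and strictly increasing, with $U(0+)=-\infty$ allowed. The \emph{loss} of a return $y$ is
\begin{equation}\label{eq:layer}
u(y)=U(H)-U(y)=\int_0^H\one\{y\le t\}\dd U(t).
\end{equation}
The behavior of $U$ near zero enters through
\[
m(w)=\int_0^w t^H\dd U(t),\qquad 0<w\le1 .
\]
If all rewards are uniform, then $\prob(y_{H+1}\le t)=t^H/H!$ for $t\le1$. Hence every policy has value $-\infty$ in that MDP unless $m(1)<\infty$. We assume that $m(1)$ is finite, and rescale $U$ so that $m(1)=1$. For CRRA this means $\gamma<H+1$ and
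\begin{equation}\label{eq:crra}
U'(t)=d\,t^{-\gamma},\qquad m(w)=w^d,\qquad d=H+1-\gamma .
\end{equation}
Define the positive numbers
\[
D=1+U(H)-U(1),\qquad \sigma=\min_{0\le y\le H-1}\big(U(y+\tfrac34)-U(y+\tfrac12)\big).
\]
The letters $c,C$ denote positive constants that depend only on $H,\lambda,\eta$ and upper bounds for $D$ and $1/\sigma$. They may change from line to line.

Almost surely $y_h\in\calY_h$, where $\calY_1=\{0\}$ and $\calY_h=(0,h-1]$ for $h\ge2$. For a function $g$ on $\calS\times\calY_{h+1}$, a law $P$ on $\calS$ and a distribution function $F$, write
\[
[PFg](y)=\sum_{s'}P(s')\int_0^1g(s',y+r)\dd F(r).
\]
When $(h,s,a)$ is clear, $P$ and $F$ denote its true laws. Let $W^\pi_h(s,y)$ be the expected loss of a policy that is Markovian in $(s,y)$, and set
\[
W^*_{H+1}(s,y)=u(y),\qquad W_h^*(s,y)=\min_a\,[PFW^*_{h+1}](y).
\]
All integrands are nonnegative, so the usual backward induction \cite{br,wuxu} gives $V^*(s)=U(H)-W_1^*(s,0)$. In place of a Lipschitz constant we use the envelope
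\[
e_h(y)=D+\eta^{H-h+1}\int_0^1\one\{y\le t\}\,t^{H-h+1}\dd U(t),
\]
which is finite on $\calY_h$. A function $g$ on $\calS\times\calY_h$ is \emph{$h$-regular} if it is nonincreasing in $y$ and $0\le g\le e_h$.

\begin{lemma}[Envelope and Low-wealth Bounds]\label{lem:env}
\leavevmode
\begin{enumerate}
\item[(a)] $[PFe_{h+1}]\le e_h$ for every $P$ and admissible $F$. Each $W^*_h$ is $h$-regular, and every policy has expected loss at most $D+\eta^H$.
\item[(b)] For every initial distribution, policy $\pi$, $w>0$ and $\psi:\calS\times\calA\to[0,\infty)$,
\[
\E^\pi\big[\one\{y_h\le w\}\psi(s_h,a_h)\big]\le(\eta w)^{h-1}\max_{\pi'\in\Pi_0}\E^{\pi'}\psi(s_h,a_h).
\]
In particular, $\prob^\pi(y_h\le w)\le(\eta w)^{h-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first inequality in (a) follows from $F(t-y)\le\eta t\one\{y\le t\}$. The rest follows by backward induction from $u\le e_{H+1}$, since $e_1(0)=D+\eta^H$.

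For (b), put $\psi_h(s)=\max_a\psi(s,a)$ and $\psi_i(s)=\max_a\sum_{s'}P_i(s'|s,a)\psi_{i+1}(s')$ for $i<h$. Given the history and the action at step $i$, the reward is at most $w$ with probability at most $\eta w$, independently of $s_{i+1}$. By backward induction, the conditional expectation of $\one\{r_i,\dots,r_{h-1}\le w\}\psi(s_h,a_h)$ given the history up to $s_i$ is at most $(\eta w)^{h-i}\psi_i(s_i)$. Take $i=1$, and note that the maximizing actions define a policy in $\Pi_0$ with value $\E\psi_1(s_1)$.
\end{proof}

\subsection{Rate Functions}

For $0<w\le1$, $n\ge1$ and $x\ge0$, define
\begin{equation}\label{eq:rates}
\begin{gathered}
\tau(w,n)=\min\{(wn)^{-1/2},\,n^{-1/3}\},\qquad
\calE(n,x)=\sup_{0<w\le1}m(w)\,\tau\big(w,\,n+xw^{H-1}\big),\\
\calR(x)=\inf_{n\ge1}\big\{n+x\,\calE(n,x)\big\}.
\end{gathered}
\end{equation}
Here $\tau(w,n)$ is the accuracy with which $n$ samples determine the average of an admissible density over $[0,w]$, and $m(w)$ measures the expected utility at stake below $w$. In $x$ episodes, an action used only when $y_H\le w$ is sampled about $xw^{H-1}$ times. The agent may buy $n$ further samples at a cost of order $n$.

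\begin{lemma}[Properties of the Rates]\label{lem:rates}
For $x\ge1$ we have $\sqrt{x/2}\le\calR(x)\le2x^{3/4}$. Moreover, if $K\ge2$, $1\le n\le K$ and $0\le x\le K$, then
\[
\int_0^1\tau\big(t,n+xt^{H-1}\big)\dd m(t)\le C\log K\cdot\calE(n,x).
\]
\end{lemma}

\begin{proof}
Taking $w=1$ gives $n+x\calE(n,x)\ge n+x/\sqrt{n+x}\ge\sqrt{x/2}$. For the upper bound, use $\calE(n,x)\le n^{-1/3}$ and $n=x^{3/4}$.

Let $q(t)$ denote the integrand. On $(w/2,w]$ we have $q\le2^{H/2}q(w)$. If $w\le1/K$, then $xw^{H-1}\le n$ and $w\le n^{-1/3}$, so on $(0,w]$ we have $q\le n^{-1/3}\le\sqrt2\,q(w)$. These two kinds of intervals cover $(0,1]$ with $O(\log K)$ pieces, each contributing at most $Cm(w)q(w)\le C\calE(n,x)$.
\end{proof}

\section{Algorithm Design and Error Bound with Simulator}\label{sec:sim}

\subsection{Value Iteration with a Wealth-dependent Bonus}

Fix an integer $K\ge SA$ that bounds the number of samples of each triple, and let $\iota=C\log K\ge1$ be as in Lemma \ref{lem:good} below. For a triple with $n\ge1$ samples, let $\hat P$ and $\hat F$ be the empirical laws. Let $\tilde F$ be an admissible distribution function satisfying
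\begin{equation}\label{eq:band}
|\tilde F(t)-\hat F(t)|\le\sqrt{\iota t/n}+\iota/n\qquad\text{for all }t\in[0,1].
\end{equation}
We take $\tilde F$ uniform if there is no such function, and take both $\hat P$ and $\tilde F$ uniform if $n=0$. With $\varphi(0)=1$, define
\begin{gather*}
\varphi(n)=\min\{1,\ n^{-1/2}+S^{3/2}/n\},\qquad \chi(t,n)=\min\{t^{-1/2}\varphi(n),\ \varphi(n)^{2/3}\},\\
B_h(y,n)=D\varphi(n)+\int_0^1\one\{y\le t\}\,t^{H-h+1}\chi(t,n)\dd U(t).
\end{gather*}
The bonus is $b_h=2C_0\iota B_h$, where $C_0$ is the constant in Lemma \ref{lem:step}.

\begin{algorithm}[h]
\caption{Value Iteration with a Wealth-dependent Bonus}\label{alg:plan}
\begin{algorithmic}[1]
\State \textbf{Input:} $n_h(s,a)$ samples of each triple. Set $\lW_{H+1}(s,y)=u(y)$.
\For{$h=H,\dots,1$, and all $s\in\calS$, $y\in\calY_h$, $a\in\calA$}
\State $\lQ_h(s,y,a)=\max\big\{0,\ [\hat P\tilde F\,\lW_{h+1}](y)-b_h(y,n_h(s,a))\big\}$.
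\State $\lW_h(s,y)=\sup_{y'\in\calY_h,\,y'\ge y}\ \min_a\lQ_h(s,y',a)$.
\State $\pi_h(s,y)=$ the first action minimizing $\lQ_h(s,y,\cdot)$.
\EndFor
\State \textbf{Output:} $\pi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sim}
Let $n\ge S^3$ be an integer. Algorithm \ref{alg:plan}, run with $n$ samples of each triple and $K=nSA$, achieves
\[
\Err^*(n)\le C\log^2(nSA)\,\calE(n,0).
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:sim}}

We regard the samples of each triple as successive entries of an i.i.d.\ sequence drawn in advance. The next three lemmas then hold for arbitrary data-dependent counts, and will be reused in Section \ref{sec:online}. The first is proved in Appendix \ref{app:conc}.

\begin{lemma}[Concentration]\label{lem:good}
Let $\Lambda=4D(\eta S)^H$. For $\iota=C\log K$ with $C$ large enough, there is an event $\calG$ of probability at least $1-1/K$ on which, for all triples and all $1\le n\le K$:
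\begin{enumerate}
\item[(i)] the true $F$ satisfies \eqref{eq:band} in place of $\tilde F$;
\item[(ii)] $\hat P(s')\le2P(s')+\iota/n$ and $P(s')\le2\hat P(s')+\iota/n$ for all $s'$;
\item[(iii)] $\|\hat P-P\|_1\le\sqrt{\iota S/n}$;
\item[(iv)] $|[(\hat P-P)FW^*_{h+1}](y)|\le\sqrt{\iota/n}\,e_h(y)$ for all $y\in\calY_h$ with $e_h(y)\le\Lambda$.
\end{enumerate}
\end{lemma}

\begin{lemma}[One-step Errors]\label{lem:step}
There is a constant $C_0$ such that on $\calG$, for all triples, $0\le n\le K$ and $y\in\calY_h$:
\begin{enumerate}
\item[(a)] $|[\hat P(\tilde F-F)g](y)|\le C_0\iota B_h(y,n)$ for every $(h+1)$-regular $g$;
\item[(b)] $|[(\hat P-P)FW^*_{h+1}](y)|\le C_0\iota B_h(y,n)$;
\item[(c)] $[\hat PFg](y)\le2[PFg](y)+C_0\iota B_h(y,n)$ whenever $0\le g\le e_{h+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\chi\ge\varphi$, we have
\begin{equation}\label{eq:eB}
\varphi(n)e_h(y)\le\eta^HB_h(y,n).
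\end{equation}
All three left sides are at most $e_h(y)$ by Lemma \ref{lem:env}(a), which settles $n=0$. Let $n\ge1$.

(a) Put $v=n^{-1/3}$. Both $F$ and $\tilde F$ satisfy \eqref{eq:band}, so $|\tilde F-F|(t)\le4\iota\sqrt{t/n}$ for $t\ge v$. At $t=v$ this bound is $4\iota v^2$. The two densities therefore differ by at most $4\iota v$ somewhere on $[0,v]$, and by at most $(4\iota+2\lambda)v$ everywhere on it. Hence
\[
|\tilde F-F|(t)\le\omega(t):=C\iota\,t\,\tau(t,n)\qquad(0<t\le1).
\]
The function $\omega$ is continuous and increasing, with $\omega(0+)=0$. For fixed $s'$ and $z\ge0$, the set $\{r\in(0,1]:g(s',y+r)>z\}$ is an interval from $0$ to some $r_z$. Consequently,
\begin{align*}
\Big|\int_0^1 g(s',y+r)\dd(\tilde F-F)(r)\Big|
&\le\int_0^\infty\omega(r_z)\dd z=\int_0^1g(s',y+r)\dd\omega(r)\\
&\le D\omega(1)+\eta^{H-h}\int_0^1\one\{y\le t\}\,t^{H-h}\omega(t)\dd U(t).
\end{align*}
The last line uses $g\le e_{h+1}$. It is at most $C\iota B_h(y,n)$, because $n^{-1/2}\le\varphi(n)$ and $\tau\le\chi$.

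(b) If $e_h(y)\le\Lambda$, use (iv) and \eqref{eq:eB}. Otherwise, note that $D$ and the range $t>1/S$ together contribute at most $D+(\eta S)^H\le\Lambda/2$ to $e_h(y)$. By (iii), the error is then at most
\[
\min\{1,\sqrt{\iota S/n}\}\,e_h(y)\le2\eta^H\iota\min\{1,\sqrt{S/n}\}\int_0^{1/S}\one\{y\le t\}\,t^{H-h+1}\dd U(t).
\]
For $t\le1/S$ we have $\min\{1,\sqrt{S/n}\}\le\chi(t,n)$. Indeed, $t^{-1/2}\varphi(n)\ge\sqrt{S/n}$, and $(S/n)^{3/4}$ is the geometric mean of $n^{-1/2}$ and $S^{3/2}/n$.

(c) By (ii), $[\hat PFg](y)\le2[PFg](y)+\min\{1,S\iota/n\}\,e_h(y)$. Now apply \eqref{eq:eB}.
\end{proof}

\begin{lemma}[Error Decomposition]\label{lem:decomp}
On $\calG$, the output $\pi$ of Algorithm \ref{alg:plan} satisfies, for every $s$,
\[
V^*(s)-V^\pi(s)\le C\iota\sum_{h=1}^H\E^\pi\big[B_h(y_h,n_h(s_h,a_h))\mid s_1=s\big].
\]
\end{lemma}

\begin{proof}
Suppose that $\lW_{h+1}\le W^*_{h+1}$. Parts (a) and (b) of Lemma \ref{lem:step} give
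\[
\hat P\tilde F\,\lW_{h+1}\le\hat P\tilde FW^*_{h+1}\le PFW^*_{h+1}+b_h .
\]
Thus $\min_a\lQ_h\le W_h^*$, and $\lW_h\le W_h^*$ because $W_h^*$ is nonincreasing. By induction this holds for all $h$, and each $\lW_h$ is $h$-regular.

At the action $\pi_h(s,y)$, we now have
\begin{align}
\lW_h&\ge\hat P\tilde F\,\lW_{h+1}-b_h
\ge\hat PFW^*_{h+1}-\hat PF(W^*_{h+1}-\lW_{h+1})-\tfrac32b_h\label{eq:d1}\\
&\ge PFW^*_{h+1}-2PF(W^*_{h+1}-\lW_{h+1})-\tfrac52b_h.\label{eq:d2}
\end{align}
Here \eqref{eq:d1} uses part (a) of Lemma \ref{lem:step}, and \eqref{eq:d2} uses parts (b) and (c). Subtract this from $W_h^\pi=PFW^\pi_{h+1}$ and use $W^\pi_{h+1}\ge W^*_{h+1}$ to get
\[
W_h^\pi-\lW_h\le2PF(W^\pi_{h+1}-\lW_{h+1})+\tfrac52b_h .
\]
Iterating over $h$ proves the claim, since $\lW_1\le W_1^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
For $n\ge S^3$ we have $\varphi(n)\le2n^{-1/2}$ and $\chi\le2\tau$. By Lemmas \ref{lem:decomp} and \ref{lem:env}(b), the error on $\calG$ is at most $C\iota\big(n^{-1/2}+\int_0^1\tau(t,n)\dd m(t)\big)$. The complement of $\calG$ contributes at most $C/K$ to the expectation. Apply Lemma \ref{lem:rates} and $\calE(n,0)\ge n^{-1/2}$.
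\end{proof}

\section{Algorithm Design and Regret Bound without Simulator}\label{sec:online}

\subsection{Reward-free Exploration Followed by Optimism}

Let $n_h^k(s,a)$ be the number of visits to $(h,s,a)$ before episode $k$. Algorithm \ref{alg:online} first explores without regard to rewards or wealth, and then acts optimistically.

\begin{algorithm}[h]
\caption{Two-phase Learning}\label{alg:online}
\begin{algorithmic}[1]
\State Set $x=K/(SA)$. Choose $n\ge1$ with $n+x\calE(n,x)\le2\calR(x)$, and set $N=\lceil SA\max\{n,S^3\}\rceil$.
\For{$k=1,\dots,\min\{N,K\}$}
\State Play a policy in $\Pi_0$ that is optimal from every state for the risk-neutral MDP with the current empirical transitions and rewards $\varphi(n_h^k(s,a))$.
\EndFor
\For{$k=N+1,\dots,K$}
\State Play the output of Algorithm \ref{alg:plan} on all data collected so far.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
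For $K\ge SA$, Algorithm \ref{alg:online} achieves
\[
\Reg^*(K)\le C\log^5K\cdot SA\,\calR\Big(\frac K{SA}\Big)+CS^4A .
\]
\end{theorem}

By Lemma \ref{lem:rates}, the last term can be dropped when $K\ge S^7A$. The same lemma shows that the regret is $\tilde O(K^{3/4})$ for every utility considered here.

\subsection{Proof of Theorem \ref{thm:upper}}

Each episode costs at most $D+\eta^H$, so we may assume $N<K$. Abbreviate $n_h^k(s_h^k,a_h^k)$ to $\nu_h^k$. For $z\le K$ we have $\sum_{i=0}^{z-1}\varphi(i)\le1+2\sqrt z+S^{3/2}(1+\log K)$. Since $\varphi$ is nonincreasing, summing over state-action pairs shows that every set $Z$ of episodes satisfies
\begin{equation}\label{eq:pigeon}
\sum_{k\in Z}\varphi(\nu_h^k)\le2\sqrt{SA|Z|}+C\iota S^{5/2}A\le C\iota\sqrt{SA(|Z|+N)} .
\end{equation}
The first step uses the Cauchy--Schwarz inequality, and the second uses $N\ge S^4A$.

\begin{lemma}[Coverage]\label{lem:cover}
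Let $J^k(\pi)=\E^\pi\sum_h\varphi(n_h^k(s_h,a_h))$, with the counts held fixed. Then
\[
\E\max_{\pi\in\Pi_0}J^{N+1}(\pi)\le C\iota^3\sqrt{SA/N}.
\]
\end{lemma}

\begin{proof}
Let $\hat J^k$ be the same quantity under the empirical transitions of episode $k$. On $\calG$, for a triple with $j$ samples and any $g:\calS\to[0,H]$, Lemma \ref{lem:good}(ii) gives
\[
Pg\le2\hat Pg+H\iota\varphi(j),\qquad \hat Pg\le2Pg+H\iota\varphi(j).
\]
Backward induction then shows that $J^k(\pi)$ and $\hat J^k(\pi)$ are within a factor $2^H(1+H\iota)$ of each other for every $\pi\in\Pi_0$. For $k\le N$, the policy $\pi^k$ maximizes $\hat J^k$, and $J^{N+1}\le J^k$. Hence, on $\calG$,
\[
N\max_{\pi\in\Pi_0}J^{N+1}(\pi)\le C\iota^2\sum_{k=1}^NJ^k(\pi^k).
\]
The last sum has expectation $\E\sum_{k\le N}\sum_h\varphi(\nu_h^k)\le C\iota\sqrt{SAN}$ by \eqref{eq:pigeon}. The complement of $\calG$ adds at most $H/K$ to the expectation in the lemma.
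\end{proof}

\begin{lemma}[Uncertainty at Low Wealth]\label{lem:low}
For every step $h$ and $0<t\le1$,
\[
\E\sum_{k>N}\one\{y_h^k\le t\}\,\chi(t,\nu_h^k)\le C\iota^3Kt^{h-1}\,\tau\big(t,n+xt^{H-1}\big).
\]
\end{lemma}

\begin{proof}
Let $M=Kt^{h-1}$ and $Z=\{k>N:y_h^k\le t\}$, so that $\E|Z|\le CM$ by Lemma \ref{lem:env}(b). We claim that
\begin{equation}\label{eq:low}
\E\sum_{k\in Z}\varphi(\nu_h^k)\le C\iota^3M\sqrt{SA/(N+M)} .
\end{equation}
If $M\ge N$, this follows from \eqref{eq:pigeon} and Jensen's inequality. If $M<N$, apply Lemma \ref{lem:env}(b) to each episode $k>N$, conditionally on the past, with $\psi=\varphi(n_h^{N+1}(\cdot,\cdot))$. The left side of \eqref{eq:low} is then at most $CM\,\E\max_\pi J^{N+1}(\pi)$, and Lemma \ref{lem:cover} gives the claim.

H\"older's inequality and \eqref{eq:low} also give $\E\sum_{k\in Z}\varphi(\nu_h^k)^{2/3}\le C\iota^2M(SA/(N+M))^{1/3}$. By the definition of $\chi$, the sum in the lemma is at most $C\iota^3M\tau\big(t,(N+M)/(SA)\big)$. Finally, $(N+M)/(SA)\ge n+xt^{H-1}$.
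\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The first phase and the complement of $\calG$ cost at most $CN$ in total. By Lemma \ref{lem:decomp}, the remaining regret is at most
\begin{align}
C\iota\sum_{h=1}^H\E\sum_{k>N}B_h(y_h^k,\nu_h^k)
&\le C\iota^2\sqrt{SAK}+C\iota^4K\int_0^1\tau\big(t,n+xt^{H-1}\big)\,t^H\dd U(t)\label{eq:u1}\\
&\le C\iota^5SA\big(\sqrt x+x\calE(n,x)\big)\le C\iota^5SA\,\calR(x).\label{eq:u2}
\end{align}
Inequality \eqref{eq:u1} follows from \eqref{eq:pigeon}, Lemma \ref{lem:low} and Tonelli's theorem. Line \eqref{eq:u2} follows from Lemma \ref{lem:rates} and the choice of $n$. It remains to note that $N\le2SA\,\calR(x)+S^4A+1$.
\end{proof}

\section{Regret Lower Bounds}\label{sec:lower}

\subsection{Lower Bound for All Algorithms}

\begin{theorem}\label{thm:lower}
Let $x=K/(SA)\ge1$. For every $0<w\le1$ and $n\ge\max\{1,xw^{H-1}\}$,
\begin{equation}\label{eq:lower}
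\Reg^*(K)\ge c\,SA\min\{n,\ x\,m(w)\tau(w,n)\}.
\end{equation}
Consequently $\Reg^*(K)\ge c\,SA\,\calR(x)$. Moreover, $\Err^*(n)\ge c\,\calE(n,0)$ for every $n\ge1$.
\end{theorem}

Theorems \ref{thm:sim} and \ref{thm:upper} are therefore optimal up to logarithmic factors and the additive term $S^4A$. The next two corollaries are proved in Appendix \ref{app:cor}.

\begin{corollary}[CRRA Utilities]\label{cor:crra}
Let $H\ge4$ and $0\le\gamma<H+1$. For $K\ge S^7A$ and $n\ge S^3$,
\[
\Reg^*(K)=\tilde\Theta\big((SA)^{1-\rho}K^\rho\big),\qquad
\Err^*(n)=\tilde\Theta\big(n^{-\min\{1/2,\,(H+2-\gamma)/3\}}\big),
\]
with $\rho$ as in \eqref{eq:rho}. The lower bounds have no logarithmic loss.
\end{corollary}

\begin{corollary}[Utilities with Square-root Regret]\label{cor:sqrt}
Fix $U$, $S$, $A$ and $H\ge2$. Then $\Reg^*(K)=\tilde O(\sqrt K)$ if and only if $m(w)=O\big(w^{H/2}\log^p(1/w)\big)$ as $w\to0$, for some $p$.
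\end{corollary}

\begin{remark}[Lipschitz Utilities]
The lower bound also has content within the class of \cite{wuxu}. Let $U'(t)$ be proportional to $(t+b)^{-\gamma}$, with $0<b\le1$ and $\gamma$ in the middle range of \eqref{eq:rho}. This utility has hyperbolic absolute risk aversion and Lipschitz constant $\kappa\asymp b^{-\gamma}$. The numbers $D$ and $1/\sigma$ are bounded uniformly in $b$, and $m(w)\ge cw^d$ for $w\ge b$. For $H\ge4$ and $x\asymp b^{-(2\gamma+H-4)}$, taking $w=b$ and $n=xb^{H-1}$ in \eqref{eq:lower} gives regret at least $c\,b^{-(\gamma-1-H/2)}\sqrt{SAK}$. For $\gamma>H/2+1$, a power of $\kappa$ must thus multiply $\sqrt K$, although the expected loss of every policy is bounded independently of $\kappa$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:lower}}

In all our instances the initial state is uniform, the state never changes, and the first $H-1$ rewards are uniform on $[0,1]$ under every action. Only the last action matters. The wealth $Y=y_H$ has the same law under every policy, and
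\[
\prob(Y\le t)=t^{H-1}/(H-1)!\qquad(0\le t\le1).
\]
Let $G$ be a function that vanishes outside $(0,1)$. By \eqref{eq:layer}, changing the last reward's distribution function from $r$ to $r-G(r)$ raises the expected utility at wealth $y$ by
\[
\delta_G(y)=\int G(t-y)\dd U(t).
\]
Set $c_0=\min\{1/10,\lambda/8,(\eta-1)/2\}$. Let $\Phi(z)=z(1-z)^2$ on $[0,1]$, and $\Phi=0$ elsewhere. On $[0,\infty)$, the derivative $\Phi'$ is $4$-Lipschitz and bounded by $1$ in absolute value.

\begin{lemma}[Hidden Perturbation]\label{lem:bump}
Given $0<w\le1$ and $n\ge1$, put $\tau=\tau(w,n)$, $v=\max\{w,n^{-1/3}\}$ and $G(r)=c_0\tau v\,\Phi(r/v)$. Then $F_{\rm bad}(r)=r+G(r)$ and $F_{\rm good}(r)=r-G(r)$ are admissible, and
\[
\mathrm{KL}(F_{\rm bad}\|F_{\rm good})\le\frac1{8n},\qquad
\Gamma:=\E\big[\one\{Y\le w\}\delta_G(Y)\big]\ge c\,m(w)\tau(w,n).
\]
\end{lemma}

\begin{proof}
We have $\tau=(vn)^{-1/2}\le v\le1$. The densities $1\pm c_0\tau\Phi'(r/v)$ therefore lie in $[1-c_0,1+c_0]$ and are $4c_0$-Lipschitz. The Kullback--Leibler divergence is at most the $\chi^2$ divergence, which is at most $4c_0^2\tau^2v/(1-c_0)\le1/(8n)$.

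Let $t\le w$. If $t/2\le Y\le3t/4$, then $Y\le w$ and $G(t-Y)\ge c_0\tau t/16$. This event has probability at least $ct^{H-1}$. Integrating against $\mathrm dU(t)$ over $(0,w]$ gives the bound on $\Gamma$. Also $\Gamma<\infty$ by Lemma \ref{lem:env}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first construct a known action that makes exploration costly. Let $G_0(r)=(r-\frac14)^2(1-r)$ on $[\frac14,1]$, and $G_0=0$ elsewhere. Then $G_0\le1$, and $G_0\ge1/64$ on $[\frac12,\frac34]$. Since $U(1)-U(\frac14)\le4^Hm(1)$, we have
\[
g_-:=\sigma/64\le\delta_{G_0}(y)\le g_+:=D+4^H\qquad(0\le y\le H-1).
\]
Take $G$ and $\Gamma$ from Lemma \ref{lem:bump}, and put
\[
\Delta=\min\Big\{c_0,\ \frac{\Gamma}{4g_+w^{H-1}}\Big\}.
\]
At step $H$, action $1$ has distribution function $r-\Delta G_0(r)$ in every state. It is admissible because, on $[0,1]$, $G_0'$ is $3$-Lipschitz and $|G_0'|\le1$.

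Each state $s$ has a parameter $\theta_s\in\{0,2,3,\dots,A\}$. An action $a\ge2$ has law $F_{\rm good}$ if $a=\theta_s$, and law $F_{\rm bad}$ otherwise. Draw the parameters independently, with $\theta_s=0$ with probability $1/2$ and $\theta_s$ uniform on $\{2,\dots,A\}$ otherwise.

Fix an algorithm, a state $s$, and the parameters of the other states. Let $\E_a$ denote expectation when $\theta_s=a$, and let $R_a$ be the corresponding expected regret in episodes that start at $s$. Let $N_a$ count the plays of $a$ at $(H,s)$. Let $\pi^k(a|y)$ be the probability that $\pi^k$ plays $a$ at step $H$, given $s_1=s$ and $Y=y$. It is determined by the policy, since the earlier steps are the same in all instances. Define
\[
X_a=\frac1{K\Gamma}\sum_{k=1}^K\int_0^w\delta_G(y)\,\pi^k(a|y)\,\prob(Y\in\mathrm dy)\in[0,1].
\]
When $\theta_s=0$, every action $a\ge2$ loses $\delta_G(y)+\Delta\delta_{G_0}(y)$ at wealth $y$. When $\theta_s=a\ge2$, every other action loses at least $\delta_G(y)-\Delta g_+$. Hence
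\begin{align}
R_0&\ge\frac{K\Gamma}S\sum_{a\ge2}\E_0X_a+\Delta g_-\sum_{a\ge2}\E_0N_a,\label{eq:R0}\\
R_a&\ge\frac KS\big(\Gamma(1-\E_aX_a)-\Delta g_+w^{H-1}\big)\ge\frac{K\Gamma}S\Big(\frac34-\E_aX_a\Big).\label{eq:Ra}
\end{align}
In \eqref{eq:Ra} we kept only the losses on $\{Y\le w\}$, and used the definition of $\Delta$. The two instances differ only in the reward of $(H,s,a)$. The chain rule for relative entropy, Lemma \ref{lem:bump} and Pinsker's inequality give
\begin{equation}\label{eq:pinsker}
\E_aX_a\le\E_0X_a+\tfrac14\sqrt{\E_0N_a/n}.
\end{equation}

Let $\ell=\min\{K\Gamma/(4S),\ \Delta g_-(A-1)n\}$, and suppose that $R_0<\ell$. By \eqref{eq:R0}, the averages of $\E_0X_a$ and $\E_0N_a$ over $a\ge2$ are at most $1/4$ and $n$. By \eqref{eq:pinsker} and Jensen's inequality, the average of $\E_aX_a$ is at most $1/2$. By \eqref{eq:Ra}, the average of $R_a$ is then at least $\ell$. Whether or not $R_0<\ell$, state $s$ therefore contributes at least $\ell/2$ to the regret under the prior. Summing over states,
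\[
\Reg^*(K)\ge c\,SA\min\{x\Gamma,\ \Delta n\}.
\]
Since $n\ge xw^{H-1}$, we have $\Delta n\ge c\min\{n,x\Gamma\}$. Lemma \ref{lem:bump} now gives \eqref{eq:lower}.

Next we derive the bound in terms of $\calR$. If $\calR(x)<2$, take $w=1$ and $n=x$ in \eqref{eq:lower}. Otherwise put $n_0=\calR(x)/2\ge1$. The definition of $\calR$ gives $x\calE(n_0,x)\ge n_0$. So for some $w$, with $n=n_0+xw^{H-1}$, both terms of the minimum in \eqref{eq:lower} are at least $n_0/2$.

Finally, consider a simulator. Apply Lemma \ref{lem:bump} with $nH$ in place of $n$. In the reference instance, every pair $(s,a)$ has law $F_{\rm bad}$ at step $H$. In instance $(s,a)$, that one pair has law $F_{\rm good}$. Define $X_{s,a}$ as above for the single output policy, and let $N_{s,a}$ count the calls to $(H,s,a)$. In the reference instance, their expectations average to $1/A\le1/2$ and to at most $nH$, respectively. By the analogue of \eqref{eq:pinsker}, some instance $(s,a)$ has $\E X_{s,a}\le3/4$. Its expected error at $s$ is at least $\Gamma/2\ge c\,m(w)\tau(w,n)$. Take the supremum over $w$.
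\end{proof}

\subsection{Lower Bound for Optimistic Algorithms}

We now show that optimism at the usual confidence level cannot replace deliberate exploration. Take $S=1$, $A=2$ and the CRRA utility \eqref{eq:crra} with $3<\gamma<H+1$. Constants may now depend on $\gamma$. Let $Q(y,a)$ be the expected utility of playing $a$ at step $H$ with wealth $y$. For an admissible reward $r$, the standard deviation of $U(y+r)$ is $O(y^{3/2-\gamma})$ and its range is $O(y^{1-\gamma})$. Bernstein's inequality therefore leads to the following widths.

\begin{definition}[Optimistic Algorithm]
An algorithm is \emph{$L$-optimistic} if at step $H$ of episode $k$ it plays a maximizer of an index $I^k(y_H^k,\cdot)$ such that, in every MDP satisfying Assumption \ref{ass}, with probability at least $0.9$,
\begin{equation}\label{eq:index}
0\le I^k(y,a)-Q(y,a)\le\sqrt{\frac L{n_H^k(a)}}\;y^{3/2-\gamma}+\frac L{n_H^k(a)}\;y^{1-\gamma}\qquad\text{for all }k\le K,\ y,\ a.
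\end{equation}
The right side is infinite when the count is zero.
\end{definition}

For example, maximizing $\int U(y+r)\dd\tilde F(r)$ over the admissible laws in the band \eqref{eq:band} gives such an index with $L=O(\log K)$, for $K\ge10$. Some upper limit in \eqref{eq:index} is needed, since arbitrary indices can imitate any algorithm.

\begin{theorem}\label{thm:optimism}
Let $1\le L\le K$. Every $L$-optimistic algorithm has expected regret at least $c\,L^{-H/3}K^{\gamma/(H+2)}$ in some MDP satisfying Assumption \ref{ass}.
\end{theorem}

For $H\ge4$ and $\gamma>H/2+1$, this exponent exceeds $\rho$. Indeed, $\gamma/(H+2)-\rho$ has the sign of $(\gamma-3)(2\gamma-H-2)$ in the middle range of \eqref{eq:rho}, and the sign of $(\gamma-3)(H+2-\gamma)$ in the last range.

\begin{proof}[Proof of Theorem \ref{thm:optimism}]
The first $H-1$ rewards are uniform as before, and so is the last reward of action $1$. Let $G_1(r)=c_0r^2(1-r)$ on $[0,1]$, and let $G_2(r)=c_0v^2\Phi(r/v)$, with $v\le1$ chosen below. The last reward of action $2$ has distribution function $r+G_1(r)$ in instance $0$, and $r+G_1(r)-G_2(r)$ in instance $1$. Both are admissible, and their Kullback--Leibler divergence is at most $2c_0^2v^3$.

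In instance $0$, action $2$ loses $\delta_{G_1}(y)=d\int_0^1G_1(r)(y+r)^{-\gamma}\dd r$. We have
\begin{equation}\label{eq:gaps}
cy^{3-\gamma}\le\delta_{G_1}(y)\le Cy^{3-\gamma}\quad(0<y\le H-1),\qquad
\delta_{G_2}(y)\ge c\,v\,y^{2-\gamma}\quad(0<y\le v/2).
\end{equation}
The upper bound follows from $G_1(r)\le r^2$ and $\gamma>3$. For the two lower bounds, restrict the integrals to $r\le y/(2H)$ and to $r\le y$, respectively. Hence there is a constant $\vartheta\in(0,1/2]$ such that $\delta_{G_2}\ge2\delta_{G_1}$ on $(0,\vartheta v]$. On this interval the two instances have opposite optimal actions, and the wrong action loses at least $cv^{3-\gamma}$.

Next we bound the number $N_2$ of plays of action $2$ at step $H$ in instance $0$. Put
\[
n_*=\big\lceil(K^3L^{H-1})^{1/(H+2)}\big\rceil\ge L .
\]
Suppose that \eqref{eq:index} holds, and that action $2$ is played at wealth $y$ after at least $n_*$ earlier plays. Then $I^k(y,2)\ge I^k(y,1)\ge Q(y,1)$, so \eqref{eq:gaps} gives
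\[
cy^{3-\gamma}\le\sqrt{L/n_*}\,y^{3/2-\gamma}+(L/n_*)\,y^{1-\gamma}.
\]
This forces $y\le C(L/n_*)^{1/3}$. The expected number of episodes with such a wealth is at most $CK(L/n_*)^{(H-1)/3}\le Cn_*$. By Markov's inequality, there is an integer $n'$ with $1\le n'\le Cn_*$ and $\prob_0(N_2\le n')\ge0.8$. Instance $0$ does not involve $v$, so we may now set $v=(n')^{-1/3}$.

Let $X$ be the average over $k$ of the probability that $\pi^k$ plays action $2$ at step $H$, given $Y\le\vartheta v$. The event $\{N_2\le n',\,X\le1/2\}$ is determined by the first $n'$ rewards of that action, together with randomness that has the same law in both instances. By Pinsker's inequality, its two probabilities differ by at most $c_0\le0.1$. Therefore
\[
\prob_0(X>1/2)+\prob_1(X\le1/2)\ge0.7 .
\]
In one of the two instances, the expected regret is thus at least
\[
cK\,\prob(Y\le\vartheta v)\,v^{3-\gamma}\ge cK\,n_*^{-(H+2-\gamma)/3}\ge c\,L^{-H/3}K^{\gamma/(H+2)}.\qedhere
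\]
\end{proof}

\section{Conclusion}

Under the reward assumption of \cite{wuxu}, regret $\tilde O(\sqrt K)$ extends well beyond Lipschitz utilities, and Corollary \ref{cor:sqrt} says exactly how far. Past that boundary, the minimax exponent can be anywhere between $1/2$ and $3/4$. For CRRA utilities with $H\ge4$, the same boundary marks the point after which optimism with standard confidence intervals is polynomially suboptimal. The sharp dependence on the horizon, and an efficient implementation of Algorithm \ref{alg:plan}, remain open.

\appendix
\section{Proof of Lemma \ref{lem:good}}\label{app:conc}

Fix a triple and $n\le K$. Let $\ell=C\log K$, with $C$ large enough for the union bounds below. Since $SA\le K$, they involve at most $K^{C'}$ events in total, for a constant $C'$.

For (i), we have $F(t)\le\eta t$. Bernstein's inequality gives $|\hat F-F|(t)\le\sqrt{2\eta t\ell/n}+\ell/n$ at all $t\in\{0,1/K,\dots,1\}$. Between consecutive grid points, the deviation is at most the larger of the two endpoint deviations plus $\eta/K$. Since $n\le K$, this proves (i).

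For (ii), Bernstein's inequality gives
\[
|\hat P(s')-P(s')|\le\sqrt{2P(s')\ell/n}+\ell/n\le P(s')/2+2\ell/n .
\]
For (iii), apply Hoeffding's inequality to each of the $2^S$ subsets of $\calS$, with failure probability $2^{-S}e^{-\ell}$ for each.

For (iv), let $g_y(s')=\int W^*_{h+1}(s',y+r)\dd F(r)$. These deterministic vectors lie in $[0,e_h(y)]^S$ and are coordinatewise nonincreasing in $y$. Group the values of $y$ with $e_h(y)\le\Lambda$ according to $\lfloor K\|g_y\|_1/D\rfloor$. There are at most $4KS(\eta S)^H+1$ groups. By monotonicity, two vectors in one group differ by at most $D/K$ in every coordinate. Applying Hoeffding's inequality to one representative of each group gives
\[
|(\hat P-P)g_y|\le\sqrt{\ell/n}\,\big(e_h(y)+D/K\big)+2D/K
\]
for all such $y$. Now use $D\le e_h(y)$ and $n\le K$, and take $\iota$ to be a large constant multiple of $\ell$. \qed

\section{Proofs for Section \ref{sec:lower}}\label{app:cor}

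\begin{proof}[Proof of Corollary \ref{cor:crra}]
By \eqref{eq:crra},
\begin{equation}\label{eq:three}
m(w)\,\tau\big(w,n+xw^{H-1}\big)\le\min\big\{w^{d-H/2}x^{-1/2},\ \ w^{d-1/2}n^{-1/2},\ \ w^dn^{-1/3}\big\}.
\end{equation}
In each range we bound $\calR(x)$ from above using \eqref{eq:three}, and give a matching pair $(w,n)$ for \eqref{eq:lower}.

If $d\ge H/2$, the first term is at most $x^{-1/2}$, so $\calR(x)\le1+\sqrt x$. For the lower bound, take $w=1$ and $n=x$.

If $1/2\le d\le H/2$, put $w_*=x^{-1/(3H-2-2d)}$ and $n=xw_*^{H-1}=x^\rho$. The first term is nonincreasing in $w$, the second is nondecreasing, and both equal $n/x$ at $w_*$. Hence $\calR(x)\le2n$. Also $n=w_*^{-(2H-1-2d)}\ge w_*^{-3}$, because $2H-1-2d\ge H-1\ge3$. Thus $\tau(w_*,n)=(w_*n)^{-1/2}$, and \eqref{eq:lower} at $(w_*,n)$ gives $c\,SA\,n$.

If $0<d\le1/2$, put $n=x^{3/(4+d)}=x^\rho$ and $w_*=n^{-1/3}$. The second term is nonincreasing in $w$, the third is increasing, and both equal $n/x$ at $w_*$. Hence $\calR(x)\le2n$. Since $xw_*^{H-1}=nw_*^{H-2-d}\le n$, the bound \eqref{eq:lower} applies at $(w_*,n)$ and gives $c\,SA\,n$.

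Finally, $\calE(n,0)$ is the supremum over $w$ of the minimum of the last two terms in \eqref{eq:three}. It equals $n^{-1/2}$ for $d\ge1/2$, and $n^{-(1+d)/3}$ for $d\le1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sqrt}]
Suppose that the bound on $m$ holds, and take $n=1$ in \eqref{eq:rates}. For $w\ge1/x$, the product $m\tau$ is at most $m(w)(xw^H)^{-1/2}$. For $w<1/x$, it is at most $m(1/x)$. Both are $\tilde O(x^{-1/2})$, so Theorem \ref{thm:upper} gives regret $\tilde O(\sqrt K)$.

Conversely, suppose that $\Reg^*(K)=O(\sqrt K\log^pK)$. Given $w$, take $K=\lceil SAw^{-4H}\rceil$ and $n=xw^{H-1}$. Then $n\ge x^{3/4}\ge w^{-3}$, and \eqref{eq:lower} gives
\[
\min\big\{x^{3/4},\ \sqrt x\,m(w)w^{-H/2}\big\}=O\big(\sqrt x\log^px\big).
\]
For small $w$, the minimum must be attained by the second term. Since $\log x=O(\log(1/w))$, the bound on $m$ follows.
\end{proof}

\end{document}
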